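# What Cannot Be Computed about Maximal Risk, with Applications to Distribution-Free Tests of a Bounded Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal risk of a linear strategy can be found by inspecting binary valued distributions (Schlag, 2007). We establish limits on extending this to other strategies. There are $N$ iid observations in $[0,1]$ and the null hypothesis is that their mean is at most $1/2$.

For each rational level $\alpha\le 1/10$ and each fixed, sufficiently large $N$, no algorithm decides whether the non-randomized test obtained by rounding a given linear level $\alpha$ test still has level $\alpha$. Rounding is known to at most double size. When $N$ varies and tests are given by circuits, it is NP-hard to tell whether rounding preserves the level or nearly doubles size. The tests in these two results need not be symmetric or increasing. For randomized tests, both level and maximin power are undecidable at each fixed large $N$. This holds even among symmetric, increasing, continuous piecewise polynomial tests arbitrarily close to the optimal linear test.

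For increasing tests we determine the worst-case cost of finding size to a fixed accuracy by simulation. It is necessary and sufficient to use distributions with order $\sqrt N$ support points and $\exp(\Theta(\sqrt N))$ evaluations of the test.

Keywords: exact test, distribution-free, least favorable distribution, undecidability, simulation.

JEL classification: C12, C14, C15, C63.

## 1 Introduction

This paper asks whether one can find out that a given test for the mean of a bounded random variable is exact. Schlag (2007) gives a complete answer for tests that are linear in each observation. Such a test first transforms the data randomly into binary data, so only Bernoulli distributions have to be checked. He then rounds the rejection probability, following Gupta and Hande (1992), and obtains a non-randomized test with at most twice the size. He remarks without proof that maximal risk is in general beyond the reach of both computation and simulation. He also calls for other treatments of interior observations that retain the minimax properties. We examine this remark, the factor two, and whether such treatments can be recognized.

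We first list what is known. Lehmann and Loh (1990) show that the $t$ test has size one, so size does need checking. Suppose that observations are independent but may have different distributions. Then two-point distributions suffice (Hoeffding, 1955), and the level of any test defined by polynomial inequalities is decidable by Tarski (1951). The same conclusion holds for iid observations if the rejection probability is a polynomial, since finitely many moments then determine power. For general functions of iid observations, without a constraint on the mean, order $N^2$ support points suffice to approximate the maximal expectation. This is due to Lacker and to Bellec and Fritz (2024).

Individual tests have required substantial work. The validity of the test of Gaffke (2005) was established only in 2026, by Vlassis and Thomas (see Abraham, 2026). Zhu and Duchi (2026) develop certificates of validity, and Orabona (2026) uses their method to improve on the linear test while keeping its maximin power. We know of no earlier lower bounds for the task of checking a test of a mean.

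Our results are the following.

- **Level after rounding is undecidable** (Proposition 6). This holds for any rational $\alpha\le1/10$ and any fixed large $N$, although the rejection region is given by a single inequality that is linear in each observation.
- **The factor two cannot be improved efficiently** (Proposition 7). For linear tests given by circuits and the same levels, it is NP-hard to distinguish size at most $\alpha$ after rounding from size nearly $2\alpha$.
- **Small modifications of the optimal linear test cannot be checked** (Proposition 3). At any fixed large $N$, level and maximin power are undecidable among symmetric, increasing, continuous piecewise polynomial randomized tests.
- **Simulating an increasing test costs $\exp(\Theta(\sqrt N))$ evaluations in the worst case** (Propositions 8 and 9). The number of support points needed is of order $\sqrt N$.

The plan for proving undecidability is that of Hatami and Norin (2011) for graph densities; see also Blekherman et al. (2024). One finds an inequality whose equality cases are indexed by the integers and then invokes Hilbert's tenth problem. Those authors may form arbitrary linear combinations of densities. A rounded test offers only one inequality, and its rejection region is open. Our main construction shows that the rejection probability of such a test can nevertheless imitate a polynomial in the probabilities of linear inequalities. The null hypothesis then feeds the input into a fixed Diophantine equation, which keeps $N$ fixed. The bounds on simulation are related to the entropy of monotone functions (van der Vaart and Wellner, 1996, Section 2.7). The additional difficulty there is to cover distributions with arbitrarily small variance.

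Section 2 introduces the model and treats exact size. Section 3 treats approximate size. Section 4 concludes.

## 2 Concern for Exact Size

Let $Y_1,\dots,Y_N$ be iid with distribution $P$ on $[0,1]$ and mean $\mu$. Call $P$ *null* if $\mu\le1/2$. A *test* is a measurable function $\phi:[0,1]^N\to[0,1]$. Its *power* is $\beta_\phi(P)=E_P\phi$ and its *size* is the supremum of $\beta_\phi$ over null distributions. It has *level* $\alpha$ if its size is at most $\alpha$. It is *unbiased* if in addition $\beta_\phi\ge\alpha$ whenever $\mu>1/2$. A test is *non-randomized* if its values are $0$ and $1$, *symmetric* if it ignores the order of the observations, and *increasing* if it is nondecreasing in each of them.

A polynomial is *multilinear* if it has degree at most one in each variable. Given $f:\{0,1\}^N\to[0,1]$, define
$$f^b(y)=\sum_{v\in\{0,1\}^N}f(v)\prod_{i=1}^Ny_i^{v_i}(1-y_i)^{1-v_i},\qquad f^m=1\{f^b>1/2\}.$$
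We call $f^b$ a *linear test* and $f^m$ the *rounded test*. The power of $f^b$ depends only on $\mu$. Since $f^m\le2f^b$, rounding at most doubles size.

Let $f_*$ be the uniformly most powerful randomized binomial test of size $\alpha$. A level $\alpha$ test is *parameter most powerful* (PMP) if it maximizes minimal power at every mean above $1/2$. By Schlag (2007, Proposition 4), this means that its power is at least that of $f_*^b$ whenever $\mu>1/2$.

### 2.1 Integers

Let $\mathbb N=\{1,2,\dots\}$. By the solution of Hilbert's tenth problem (Matiyasevich, 1993) there is an integer polynomial $D$ in some number $r$ of variables such that
$$\mathcal H=\{a\in\mathbb N: D(a,n_2,\dots,n_r)=0\text{ for some }n_2,\dots,n_r\in\mathbb N\}$$
is undecidable. Fix $D$. Put $\Lambda(0)=0$ and, for $n\in\mathbb N$,
$$\Lambda(x)=\Big(x-\frac1{n+1}\Big)\Big(\frac1n-x\Big)\quad\text{if }\frac1{n+1}\le x\le\frac1n .$$
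Let
$$\mathcal K=\{(x,T):0\le x\le1,\ T\ge x^2+\Lambda(x)\}.$$
A point of $\mathcal K$ with $x>0$ lies on the parabola $T=x^2$ only if $1/x$ is an integer. We need a version of this fact that tolerates errors.

**Proposition 1** *There are a rational $\gamma\in(0,1)$ and $d\in\mathbb N$ with the following property. Let $a\in\mathbb N$, $0<w\le1$ and $e=\gamma w^d$. Suppose that each of the real pairs $(x_j,T_j)$, $j\le r$, differs from a point of $\mathcal K$ by at most $e$ in each coordinate, and that*
$$|x_j|\ge w,\quad |T_j-x_j^2|\le e,\quad |D(1/x_1,\dots,1/x_r)|\le e,\quad \Big|x_1-\frac1a\Big|\le\sqrt e+\frac1{4a^2}.$$
*Then $a\in\mathcal H$.*

**Proof.** Take $d=2\deg D+4$ and $\gamma\le10^{-4}$, so that $\sqrt e\le w^2/100$. As $x_j\ge-e$, we have $x_j\ge w$. The nearby point $(x',T')\in\mathcal K$ satisfies $x'>0$ and $\Lambda(x')\le T'-x'^2\le5e$. One of the two factors of $\Lambda(x')$ is therefore at most $\sqrt{5e}$. So $|x_j-1/n_j|\le4\sqrt e$ for some $n_j\in\mathbb N$. It follows that $n_j\le2/w$ and
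$$|1/x_j-n_j|\le8\sqrt e/w^2=8\sqrt\gamma\,w^{\deg D}.$$
The gradient of $D$ is $O(w^{-\deg D})$ on $[0,2/w]^r$. For small $\gamma$ we obtain $|D(n_1,\dots,n_r)|<1$, so this integer is zero.

Finally,
$$\Big|\frac1{n_1}-\frac1a\Big|\le5\sqrt e+\frac1{4a^2}<\frac1{4n_1^2}+\frac1{4a^2}.$$
If $n_1\ne a$, the left side is at least $\max\{1/(2n_1^2),1/(2a^2)\}$. Hence $n_1=a$. ■

There are two ways to produce points of $\mathcal K$ from three observations. The first uses a continuous function. The second uses only the signs of
$$\ell_1=z_1-2z_2,\qquad \ell_2=7z_1-z_2-z_3,\qquad \ell_3=z_1-2z_2-2z_3 .$$

**Proposition 2** *(i) Let $U,U',X\in[0,1]$ be independent, with $U$ and $U'$ equally distributed. Put*
$$x=EX,\qquad T=E\big(X-(1-X)|U-U'|\big)^+ .$$
*Then $(x,T)\in\mathcal K$, and $(1/n,1/n^2)$ is attained for every $n\in\mathbb N$.*

*(ii) Evaluate $\ell_1,\ell_2,\ell_3$ at iid positive random variables and put*
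$$x=1-2\Pr(\ell_1>0),\qquad T=3\Pr(\ell_2>0)+3\Pr(\ell_3>0)-2 .$$
*Then $(x,T)\in\mathcal K$. Under the uniform distribution on $\{\rho10^{-1},\dots,\rho10^{-n}\}$, with $\rho>0$, no $\ell_i$ vanishes and $(x,T)=(1/n,1/n^2)$.*

**Proof.** (i) By Jensen's inequality we may assume that $X=x$ is constant. The case $x=0$ is trivial, so let $1/(n+1)\le x\le1/n$. Let $g(s)$ be the probability that $s$ lies in the random interval $[(1-x)U,(1-x)U+x)\subseteq[0,1)$. Then $T=\int_0^1g^2$.

For $s\in[0,x)$ the interval contains exactly one of $s,s+x,s+2x,\dots$. The number of these points below $1$ is $n+1$ if $s<1-nx$, and $n$ otherwise. The Cauchy–Schwarz inequality gives
$$T\ge\frac{1-nx}{n+1}+\frac{(n+1)x-1}{n}=x^2+\Lambda(x).$$
To attain $(1/n,1/n^2)$, let $X=1/n$ and let $U$ be uniform on $n$ equally spaced points from $0$ to $1$. For $n=1$ any $U$ will do.

(ii) Call two positive numbers *far* if one exceeds twice the other. Two of our variables are far with probability $1-x$. Let $\Delta$ be the probability that three of them are pairwise far.

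Bollobás (1976) proved that the triangle density of a graph is at least the piecewise linear function of its edge density that interpolates the points $(1-\frac1n,(1-\frac1n)(1-\frac2n))$, $n\in\mathbb N$. Densities here refer to vertices drawn with replacement. Applying this to the graph of far pairs in a large sample and taking limits gives
$$\Delta\ge1-3x+2x^2+2\Lambda(x). \tag{1}$$

For a triple of positive numbers let $F$ be the number of far pairs. Let $B$ count the positive values among $\ell_2$ and $\ell_3$ over the three cyclic orders of the triple. We claim that
$$1\{F=3\}\le F+2B-6 .$$
Order the numbers as $a\le b\le c$. We always have $7c>a+b$. Moreover, either $c>2(a+b)$ or $a+c\le5b<7b$. Hence $B\ge2$, which settles the case $F\ge2$. If $F\le1$, then $b\le2a$ and $c\le2b$. So $b+c<7a$ and $B\ge3$, which proves the claim.

Since $EF=3(1-x)$ and $EB=T+2$, we get $\Delta\le1-3x+2T$. Together with (1) this shows $(x,T)\in\mathcal K$.

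In the example, any two values are equal or have ratio at least ten. So no $\ell_i$ vanishes, and $x=1/n$. Also $B=3$ if all three values agree and $B=2$ otherwise. Thus $T=1/n^2$. ■

### 2.2 Randomized Tests

Call a function *piecewise polynomial* if it is given by an expression built from rational polynomials using sums, products, maxima and minima. Such a function is Lipschitz on the cube, and a Lipschitz constant can be computed from the expression.

**Proposition 3** *Let $\alpha,\varepsilon\in(0,1)$ be rational and fix any sufficiently large $N$. Consider the symmetric, increasing, piecewise polynomial tests that agree with $f_*$ on binary data and are uniformly within $\varepsilon$ of $f_*^b$.*

*(i) No algorithm decides whether such a test has level $\alpha$.*

*(ii) No algorithm decides whether such a test is PMP, even if it is known to be an unbiased level $\alpha$ test.*

In words, the treatments of interior observations that retain the maximin property have no effective characterization.

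**Proof.** Choose disjoint closed intervals $I_1,\dots,I_{2r}\subset(1/3,2/3)$ of positive length with rational endpoints. Choose continuous piecewise linear functions $\omega_j,u_j:[0,1]\to[0,1]$ with rational data such that:

- $\omega_j=1$ on $I_j$;
- $\omega_j=0$ on the other intervals and outside $(1/3,2/3)$;
- $u_j$ maps $I_j$ onto $[0,1]$.

Put $\pi_j=E_P\omega_j$. If $\pi_j>0$, let $Q_j$ be the distribution of $u_j(Y)$ under $\omega_jP/\pi_j$. For $j\le r$ define $(x_j,T_j)$ by Proposition 2(i) with $U\sim Q_j$ and $X\sim Q_{r+j}$. Then
$$x_j=\frac{A_j}{\pi_{r+j}},\qquad T_j=\frac{B_j}{\pi_j^2\pi_{r+j}},$$
where $A_j$ and $B_j$ are expectations of piecewise polynomial functions of at most three observations. Put $w=\prod_{j\le r}\pi_j\pi_{r+j}A_j$ and, given $a\in\mathbb N$,
$$\Psi(P)=w^{d'}\Big[\gamma^2w^{2d}-\sum_{j\le r}(T_j-x_j^2)^2-D(1/x_1,\dots,1/x_r)^2-(x_1-1/a)^2\Big].$$
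For a large fixed $d'$ this is a polynomial in the $\pi_j,A_j,B_j$ that is divisible by $w$. In this form it is defined for every $P$. Its degree is bounded independently of $a$.

If $\Psi(P)>0$, then $0<w\le x_j$ for all $j$, and Proposition 1 gives $a\in\mathcal H$. Conversely, let $D(n_1,\dots,n_r)=0$ with $n_1=a$. Put mass $1/(8r)$ on each $I_j$ in such a way that $(x_j,T_j)=(1/n_j,1/n_j^2)$. Put the remaining mass on the points $1/4$ and $3/4$. Then $\Psi(P)>0$, and the mean can be given any value in $[0.4,0.6]$.

A product of expectations is the expectation of a product of functions of disjoint sets of observations. Hence, for $N$ above a bound independent of $a$, $\Psi(P)$ is the expectation of a piecewise polynomial function of $N-1$ observations. Multiply this function by $\prod_{i<N}\omega_0(y_i)$, where $\omega_0\ge0$ is piecewise linear, equals one on $[1/4,3/4]$ and vanishes outside $(1/8,7/8)$. Call the product $h_0$. With $\pi_0=E_P\omega_0$,
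$$E_Ph_0=\pi_0^{N-1}\Psi(\omega_0P/\pi_0),$$
read as zero if $\pi_0=0$. If $a\notin\mathcal H$, then $E_Ph_0\le0$ for all $P$. If $a\in\mathcal H$, then each mean in $[0.4,0.6]$ admits a $P$ with $E_Ph_0>0$.

For (i) let $h$ be the average of $h_0$ over permutations of the $N$ observations. For (ii) average $(1/2-y_N)h_0$ instead. Put $\phi=f_*^b+\delta h$.

The function $h$ vanishes outside the compact set $\mathcal X$ of samples that have at least $N-1$ observations in $[1/8,7/8]$. For large $N$, $f_*$ accepts when the number of ones is at most $1$ and rejects when it is at least $N-1$. Consequently $f_*^b$, $1-f_*^b$ and all first partial derivatives of $f_*^b$ are bounded away from zero on $\mathcal X$. We can therefore compute a rational $\delta>0$ for which $\phi$ belongs to the stated class.

In case (i), $\beta_\phi=\beta_{f_*^b}+\delta E_Ph_0$. So $\phi$ has level $\alpha$ if and only if $a\notin\mathcal H$.

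In case (ii), $\beta_\phi=\beta_{f_*^b}+\delta(1/2-\mu)E_Ph_0$. The ratio $(\beta_{f_*^b}-\alpha)/(\mu-1/2)$ is bounded below by a positive constant. After decreasing $\delta$, the test $\phi$ is thus unbiased with level $\alpha$. It is PMP if and only if $a\notin\mathcal H$. ■

### 2.3 Non-Randomized Tests

The previous proof added rejection probabilities. To do so within a rounded test, we let some observations select which inequality is applied to the others. Given $\rho\in(0,1/10]$, write
$$p_0=P([0,\rho]),\qquad p_1=P([1-\rho,1]),\qquad t=p_0+p_1 .$$

**Proposition 4** *Let $k$ be sufficiently large and let $\rho\in(0,1/10]$ be rational. Let $q_1,\dots,q_J$ be rational multilinear polynomials in $n$ variables. Let $\lambda_1,\dots,\lambda_J$ be nonnegative integer multiples of $2\cdot4^{-k}$ with sum $\lambda\le1/3$. One can compute a rational valued $f$ on $\{0,1\}^{2k+n}$ such that $f^b$ has size at most $(1+\rho)\lambda/2$ and, for every $P$,*
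$$\beta_{f^m}(P)\le t^{2k}\sum_j\lambda_j\Pr(q_j>0). \tag{2}$$
*Equality holds if $P(\{0\})=P(\{1\})=t/2$. Moreover, $\beta_{f^m}(P)\le\lambda/2$ whenever $\min\{p_0,p_1\}\le1/64$.*

**Proof.** Let $|v|$ be the number of ones in $v\in\{0,1\}^{2k}$. Call $v$ *central* if $|v|-k$ is even and $2(|v|-k)^2\le k$. The complement $\bar v$ of a central word is central. By the de Moivre–Laplace theorem, the fraction of central words tends to $0.341\ldots>1/3$. So we can assign $\lambda_j4^k$ central words to $q_j$, in complementary pairs and using no word twice.

Let $\mathcal C$ be the set of assigned words. Let $q_v$ be the polynomial assigned to $v$, multiplied by a positive rational so that $|q_v|\le\rho/2$ on the cube. Define
$$f(v,z)=\tfrac12+q_v(z)\ \text{ if }v\in\mathcal C,\qquad f(v,z)=0\ \text{ otherwise}.$$
For $s\in[0,1]^{2k}$ let $V$ have independent Bernoulli$(s_i)$ coordinates. Then
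$$f^b(s,z)-\tfrac12=E[q_V(z);V\in\mathcal C]-\tfrac12\Pr(V\notin\mathcal C). \tag{3}$$

Suppose that (3) is positive, so that $\Pr(V\notin\mathcal C)<\rho$. Let $v$ be a vertex nearest to $s$ and put $e_i=|s_i-v_i|$. Let $o$ be the probability that $|V|$ and $|v|$ have different parities. Since $1-2o=\prod_i(1-2e_i)$,
$$\max_ie_i\le o\le\tfrac12,\qquad \Pr(V\ne v)=1-\prod_i(1-e_i)\le2o .$$
If $|v|-k$ were odd, we would have $\Pr(V\notin\mathcal C)\ge1-o\ge1/2$. So it is even, and $o\le\Pr(V\notin\mathcal C)<\rho$. Hence every $e_i<\rho$. Also $\Pr(V=v)>1-2\rho$, which forces $v\in\mathcal C$. If $q_v(z)\le0$, then (3) would be at most $\rho o-o/2\le0$.

Thus rejection requires that $s$ is within $\rho$ of some $v\in\mathcal C$ in each coordinate and that $q_v(z)>0$. With $W(v)=p_1^{|v|}p_0^{2k-|v|}$, we obtain
$$\beta_{f^m}(P)\le\sum_{v\in\mathcal C}W(v)\Pr(q_v>0).$$

Write $p_1/p_0=e^{2\theta}$ and $j=|v|-k$. The function $x^{-2}\log\cosh x$ decreases for $x>0$, and $4j^2\le2k$. Therefore
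$$W(v)+W(\bar v)=2\Big(\frac t2\Big)^{2k}\frac{\cosh(2j\theta)}{(\cosh\theta)^{2k}}\le2\Big(\frac t2\Big)^{2k}. \tag{4}$$
The bound extends to $p_0p_1=0$ by continuity. This proves (2). Equality holds in the stated case because (3) equals $q_v(z)$ at $s=v\in\mathcal C$.

Applying (4) to Bernoulli distributions bounds the size of $f^b$. Finally, a central word has at least $k/2$ zeros and at least $k/2$ ones. So $\min\{p_0,p_1\}\le1/64$ implies $W(v)\le8^{-k}\le4^{-k}/2$, which gives the last claim. ■

Next we encode membership in $\mathcal H$ by a bounded number of multilinear inequalities.

**Proposition 5** *There is an even integer $M$ with the following property. From $a\in\mathbb N$ and a rational $\eta\in(0,1/10]$ one can compute a rational $\rho\in(0,\eta]$ and rational multilinear polynomials $q_1,\dots,q_M$ in $M$ variables such that*
$$\Gamma(P)=\sum_{i=1}^M\Pr(q_i>0)-M/2$$
*satisfies the following.*

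*(i) If $a\in\mathcal H$ and $t\in(0,1)$, then $\Gamma(P)>0$ for some null $P$ that has mass $t/2$ at each of $0$ and $1$ and its remaining mass in $(1/4,3/4)$.*

*(ii) If $\Gamma(P)>0$ for some null $P$ that has a density and satisfies $p_0+p_1\le1-\eta$, then $a\in\mathcal H$.*

**Proof.** *Step 1: cells.* Put $b=1/a$ and $\varepsilon=\eta/(128(2r+4)a^4)$. Let $c_j^\circ=1/2$ for $j\le r$, and let
$$c^\circ_{r+1}=\frac12+\frac{(1-b)^2}8,\qquad c^\circ_{r+2}=\frac12-\frac{b(1-b)}8,\qquad c^\circ_{r+3}=\frac12+\frac{b^2}8 .$$
We choose distinct rationals $c_j\in(c_j^\circ-\varepsilon,c_j^\circ)$. For $j\le r$, let $\ell_{ij}$ be $\ell_i$ with each $z_l$ replaced by $y_l-c_j$. We require that $\ell_{ij}\ne0$ whenever its arguments lie in $\{0,1,c_1,\dots,c_{r+3}\}$ and are not all equal to $c_j$.

No nonempty subset of the coefficients of $\ell_i$ sums to zero. Hence each expression to be kept nonzero has a nonzero coefficient on $c_j$. The requirement thus excludes only finitely many hyperplanes.

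The *cells* are $[0,\rho]$, $[1-\rho,1]$ and $I_j=(c_j,c_j+\rho]$ for $j\le r+3$. Take $\rho\le\varepsilon$ so small that:

- the cells are disjoint and $c_j+\rho<c_j^\circ$;
- each $\ell_{ij}$ has a constant nonzero sign on every product of cells other than the product of copies of $I_j$.

Let $\pi_j=P(I_j)$ and let $\pi_*$ be the mass outside all cells.

*Step 2: a polynomial.* The *basic forms* are the $\ell_{ij}$ and the functions $y-c$, where $c\in(0,1)$ is an endpoint of a cell. The probabilities that these forms are positive are the *basic probabilities*. We consider only distributions under which every basic form is almost surely nonzero. The cell masses and $\pi_*$ are then affine functions of the basic probabilities.

From $\Pr(\ell_{ij}>0)$ subtract the probability that $\ell_{ij}>0$ with all arguments in cells but not all in $I_j$. Call the difference $H_{ij}\in[0,1]$. By Step 1 the subtracted term is a sum of products of cell masses. So $H_{ij}$ is a polynomial in the basic probabilities. It differs by at most $3\pi_*$ from the probability that $\ell_{ij}>0$ with all arguments in $I_j$. For $j\le r$ define
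$$X_j=\pi_j^2-2H_{1j},\qquad x_j=\frac{X_j}{\pi_j^2},\qquad T_j=\frac{3(H_{2j}+H_{3j})}{\pi_j^3}-2,\qquad w=\prod_{j\le r}\frac{\pi_jX_j^2}{4}.$$
Since $|X_j|\le2$, we have $w\le\min\{\pi_j,|x_j|\}$ whenever $w>0$. In that case apply Proposition 2(ii) to $Y-c_j$ conditional on $Y\in I_j$. It shows that
$$(x_j,T_j)\text{ is within }18\pi_*/w^3\text{ of a point of }\mathcal K\text{ in each coordinate}. \tag{5}$$

Let $\Sigma$ be the sum of the squares of the following *defects*, where $j$ ranges over $1,\dots,r$:
$$\pi_*,\qquad p_1-p_0,\qquad \pi_j-\pi_1,\qquad T_j-x_j^2,\qquad D(1/x_1,\dots,1/x_r),$$
$$\pi_{r+1}-\pi_1x_1^2,\qquad \pi_{r+2}-2\pi_1x_1(1-x_1),\qquad \pi_{r+3}-\pi_1(1-x_1)^2 .$$
Put $e_0=\gamma w^{d+3}/18$ and $\Psi=w^{d'}(e_0^2-\Sigma)$. For a large fixed $d'$, $\Psi$ is a rational polynomial in the basic probabilities and is divisible by $w$. This polynomial depends on $a$ and $\eta$ only through the signs in Step 1. It therefore belongs to a fixed finite list.

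*Step 3: the inequalities.* Express $\Psi$ in the variables $2\Pr(\ell>0)-1=E\operatorname{sgn}\ell$, where $\ell$ ranges over the basic forms. A positive integer multiple of $\Psi$ is a sum of an even number of monomials with coefficients $\pm1$, repetitions allowed.

To each monomial associate the product $q$ of its coefficient and its basic forms, using disjoint variables for different factors. Then $q$ is multilinear, and $2\Pr(q>0)-1$ equals the monomial. Pad the list with pairs of constants $1,-1$. As only finitely many polynomials $\Psi$ occur, one even $M$ serves for all $a$ and $\eta$. By construction, $\Gamma$ is a positive multiple of $\Psi$.

*Step 4: proof of (i).* Let $D(n_1,\dots,n_r)=0$ with $n_1=a$. Put mass $t/2$ at each of $0$ and $1$. For each $j\le r$, spread mass $\pi_1=(1-t)/(r+1)$ uniformly over the points $c_j+\rho10^{-l}$, $l=1,\dots,n_j$. Put masses $\pi_1b^2$, $2\pi_1b(1-b)$ and $\pi_1(1-b)^2$ at the midpoints of $I_{r+1}$, $I_{r+2}$ and $I_{r+3}$.

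No basic form vanishes, all defects are zero, and $w>0$. So $\Psi>0$. Moving the mass of each $I_j$ up to $c_j^\circ$ would give mean exactly $1/2$. Hence $P$ is null.

*Step 5: proof of (ii).* If $\Psi>0$, then $w>0$ and every defect is smaller than $e_0$ in absolute value. With $e=\gamma w^d$, this and (5) give all hypotheses of Proposition 1 except the one involving $a$.

That hypothesis comes from the constraint on the mean. We use the identity
$$x^2(1-b)^2-2x(1-x)b(1-b)+(1-x)^2b^2=(x-b)^2$$
to obtain
$$0\ge\mu-\frac12\ge\frac{p_1-p_0-\pi_*}2+\sum_{j=r+1}^{r+3}\pi_j\Big(c_j^\circ-\frac12\Big)-\varepsilon\ge\frac{\pi_1}8(x_1-b)^2-2e_0-\varepsilon .$$
Since $e_0\le w\le\pi_1$, we also have
$$\eta\le1-p_0-p_1\le(r+1)\pi_1+(r+3)e_0\le(2r+4)\pi_1 .$$
Consequently
$$(x_1-b)^2\le\frac{16e_0}{w}+\frac{8(2r+4)\varepsilon}{\eta}\le e+\frac1{16a^4}.$$
Proposition 1 now yields $a\in\mathcal H$. ■

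We come to our main result.

**Proposition 6** *Let $\alpha\in(0,1/10]$ be rational and fix any sufficiently large $N$. No algorithm, given the table of a rational valued $f:\{0,1\}^N\to[0,1]$ such that $f^b$ has level $\alpha$, decides whether $f^m$ has level $\alpha$.*

One obstacle remains. The factor $t^{2k}$ in (2) penalizes the interior observations on which Proposition 5 relies. We offset it by adding an inequality that rewards them.

**Proof.** Choose $s_*\in(0.85,0.95)$ such that $1/s_*$ is a dyadic rational times the denominator of $\alpha$. Then
$$A=\frac{3\alpha}{2s_*},\qquad B=\frac{\alpha}{2s_*^3}$$
are dyadic rationals with $2B<A<1.77\alpha$. On $[0,1]$ the function $G(s)=s(A-Bs^2)$ has the unique maximizer $s_*$, and $G(s_*)=\alpha$.

Take $M$ from Proposition 5. Fix $k$ so large that Proposition 4 applies, that $A$ and $B$ are integer multiples of $\nu=2\cdot4^{-k}$, and that
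$$M\nu<\min\{A-2B,\ 0.03\alpha,\ \alpha-G(0.99)\}.$$
Put $\eta=1/(200k)$. None of these choices depends on $a$.

Given $a$, take $\rho$ and $q_1,\dots,q_M$ from Proposition 5. Apply Proposition 4 with:

- weight $\nu$ on each of $q_1,\dots,q_M$;
- weight $2B$ on $q_0=\frac12-\prod_{i=1}^{4k}(2y_i-1)$;
- weight $A-2B-M\nu/2$ on the constant $1$.

The total weight is $A+M\nu/2<1.8\alpha$, so $f^b$ has level $\alpha$. The test uses $2k+\max\{4k,M\}$ observations and ignores any further ones.

Put $s=t^{2k}$. We have $(1-2\rho)^{4k}\ge1/2$. So $q_0\le0$ whenever all its arguments lie in $[0,\rho]\cup[1-\rho,1]$ and an even number of them lie in $[0,\rho]$. Thus
$$\Pr(q_0>0)\le1-\tfrac12\big(t^{4k}+(p_1-p_0)^{4k}\big)\le1-s^2/2 .$$
Equality holds for the distributions in Proposition 5(i), because a single argument in $(1/4,3/4)$ makes $q_0$ positive. Hence (2) gives
$$\beta_{f^m}(P)\le G(s)+s\nu\Gamma(P), \tag{6}$$
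again with equality for those distributions.

If $a\in\mathcal H$, use Proposition 5(i) with $t^{2k}=s_*$. This gives a null $P$ with $\beta_{f^m}(P)>\alpha$.

Conversely, suppose that $\beta_{f^m}(P)>\alpha$ for some null $P$. The rejection region is open in the cube. By Fatou's lemma the inequality persists if $Y$ is replaced by $(1-\delta)Y+\delta U$, with $U$ independent and uniform and $\delta$ small. We may therefore assume that $P$ has a density. By (6), $\Gamma(P)>0$. Since $\Gamma\le M/2$, (6) also gives $s<0.99$, and so $t\le1-\eta$. Proposition 5(ii) shows that $a\in\mathcal H$.

Thus $f^m$ has level $\alpha$ if and only if $a\notin\mathcal H$. ■

**Corollary 1** *Let $\alpha$ and $N$ be as in Proposition 6. Consider any system of finite, mechanically checkable certificates that certifies only level $\alpha$ tests. Some level $\alpha$ test $f^m$ with rational valued $f$ has no certificate.*

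**Proof.** Otherwise we could decide $\mathcal H$ by searching simultaneously for a root of $D$ and for a certificate. ■

## 3 Concern for Approximate Size

The results so far concern an exact comparison of size with $\alpha$, and the excess size in our constructions is tiny. We now show that large violations can also be hard to detect.

### 3.1 The Factor Two

Here $N$ varies, and $f$ is given by a Boolean circuit that outputs its rational values. A *hitting set* for a family of subsets of $\{1,\dots,u\}$ is a set that meets each member. For every constant $K>1$ it is NP-hard, given a family and $h\le u$, to distinguish whether there is a hitting set with at most $h$ elements or none with at most $Kh$ elements (Bellare et al., 1993, stated there for set cover).

**Proposition 7** *Fix a rational $\alpha\in(0,1/10]$ and $\varepsilon\in(0,\alpha)$. Given a circuit for an $f$ such that $f^b$ has level $\alpha$, it is NP-hard to distinguish whether the size of $f^m$ is at most $\alpha$ or at least $2\alpha-\varepsilon$.*

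So, unless P = NP, every valid upper bound on size that is computable in polynomial time is at least $2\alpha-\varepsilon$ for some of these rounded tests that in fact have level $\alpha$.

**Proof.** Fix a rational $\delta\in(0,1/64)$ and a dyadic $\lambda$ with
$$\lambda(\tfrac12+2\delta)\le\alpha,\qquad \lambda(1-\delta)^2\ge2\alpha-\varepsilon .$$
We apply Proposition 4 with $\rho=\delta$, a suitable fixed $k$, and a single polynomial $q$ of weight $\lambda$. Then $f^b$ has level $\alpha$. Put $\eta=\delta/(2k)$ and $K=12/\eta$.

Take a hitting set instance with $n$ nonempty sets. Let
$$R=\lceil(u+n)/\delta\rceil^2,\qquad c_i=\frac14+\frac i{4u},\qquad \xi=\frac1{8u},\qquad \zeta=\frac{4^{-R}}6 .$$
Choose an integer $L$ between $2h\ln R/\eta$ and $3h\ln R/\eta$. In the following formulas, every occurrence of a polynomial uses fresh variables:
$$Z_i=\prod_{l=1}^L(y_l-c_i),\qquad \Xi=\sum_{l=1}^R4^{-l}(y_l-y_l'),\qquad A_i=\sum_{l=1}^R\Xi Z_i,\qquad C=\sum_S\Xi\prod_{i\in S}A_i .$$
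The last sum runs over the given sets. Put $\tau=\zeta(\zeta\xi^L)^u$ and $q=\tau-C$. This is a multilinear formula of polynomial size, with $|q|\le1+nR^u$ on the cube. So a circuit for $f$ can be built in polynomial time.

Suppose there is a hitting set with at most $h$ elements. Spread mass $\eta$ uniformly over its points $c_i$, and split the remaining mass equally between $0$ and $1$. This distribution is null. For $i$ in the hitting set,
$$\Pr(A_i\ne0)\le Re^{-\eta L/h}\le1/R .$$
Thus $\Pr(C\ne0)\le n/R\le\delta$. Since $t^{2k}\ge1-\delta$, equality in (2) gives size at least $\lambda(1-\delta)^2$.

Now suppose there is no hitting set with at most $Kh$ elements, and consider any $P$. By the last claim of Proposition 4 we may assume $p_0,p_1>1/64$.

We first bound the concentration of $\Xi$. Condition on all $y'_l$ and on $y_1,\dots,y_{l-1}$. For fixed $x$, the event $|\Xi-x|\le\zeta$ confines $y_l$ to an interval of length at most $2\zeta4^l+1/3\le2/3$. Such an interval misses $[0,\rho]$ or $[1-\rho,1]$. So the event has probability at most $(63/64)^R$. It follows by conditioning that, for independent copies $\Xi_j$ and variables $W_j$ independent of them,
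$$\Pr\Big(\Big|\sum_j\Xi_jW_j\Big|<\zeta\max_j|W_j|\Big)\le(63/64)^R. \tag{7}$$

The intervals $(c_i-\xi,c_i+\xi)$ are disjoint, so at most $Kh$ of them have mass at least $1/(Kh)$. Hence some set $S$ of the family contains only indices whose intervals have smaller mass. For $i\in S$,
$$\Pr(|Z_i|\ge\xi^L)\ge e^{-2L/(Kh)}\ge R^{-1/2}.$$
Except with probability $e^{-\sqrt R}$, one of the $R$ copies of $Z_i$ in $A_i$ is this large. Applying (7) to each of these $A_i$ and then to $C$ gives
$$\Pr(|C|<\tau)\le ue^{-\sqrt R}+(u+1)(63/64)^R\le2\delta .$$
The distribution of $C$ is symmetric about zero. Therefore $\Pr(q>0)\le\frac12+2\delta$, and (2) shows that $f^m$ has level $\alpha$. ■

### 3.2 Simulation

We turn to increasing tests. A simulation study evaluates a test at finitely many samples, which may be chosen randomly and adaptively. The following lower bound needs no assumption from complexity theory.

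**Proposition 8** *Let $C>0$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $N$. Let $\phi_0$ be a non-randomized, symmetric, increasing test that rejects whenever the sample mean $\bar y$ is at least $1/2+C/\sqrt N$. There are $J\ge e^{c\sqrt N}$ non-randomized, symmetric, increasing tests $\phi_1,\dots,\phi_J\ge\phi_0$ such that:*

*(i) each rejects with probability at least $1-\varepsilon$ under a null distribution with density at most $2$;*

*(ii) the sets $\{\phi_j\ne\phi_0\}$ are pairwise disjoint;*

*(iii) each agrees with $\phi_0$ on all samples with at most $c\sqrt N$ distinct values.*

For $\phi_0$ one can take the rounded version of the binomial test of size $\alpha/2$. It has level $\alpha$, and it meets the hypothesis by Chebyshev's inequality. Each $\phi_j$ is then at least as powerful as $\phi_0$ and keeps level $\alpha$ on every distribution with few support points, although its size is nearly one.

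**Proof.** Put $\kappa=\sqrt{\ln(2/\varepsilon)/2}$ and $M=\lfloor\sqrt N/(80(C+\kappa))\rfloor$. For $M\ge8$ there is a set $\Omega\subset\{-1,1\}^M$ of at least $2^{M/8}$ words, any two of which differ in at least $M/8$ places (Tsybakov, 2009, Lemma 2.9). For $\omega\in\Omega$ define
$$F_\omega(x)=x+\omega_j\frac{\sin(2\pi Mx)}{2\pi M}\quad\text{on the block }\Big[\frac{j-1}M,\frac jM\Big].$$
This is a distribution function with mean $1/2$ and density at most $2$.

Let $E_\omega$ be the set of samples whose empirical distribution function satisfies $\hat F\le F_\omega+\kappa/\sqrt N$ everywhere. Put $\phi_\omega=\max\{\phi_0,1_{E_\omega}\}$. This test is non-randomized, symmetric and increasing. Part (i) follows from the inequality $\Pr(\sup|\hat F-F|>\kappa/\sqrt N)\le2e^{-2\kappa^2}$ (Massart, 1990).

On a block where $\omega$ and $\omega'$ differ, $|F_\omega-F_{\omega'}|$ has integral $2/(\pi^2M^2)$. So for $\omega\ne\omega'$, a sample in $E_\omega\cap E_{\omega'}$ satisfies
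$$\bar y=\int_0^1(1-\hat F)\ge\frac12+\frac12\int_0^1|F_\omega-F_{\omega'}|-\frac\kappa{\sqrt N}\ge\frac12+\frac1{8\pi^2M}-\frac\kappa{\sqrt N}\ge\frac12+\frac C{\sqrt N}.$$
It is already rejected by $\phi_0$. This proves (ii).

If a sample in $E_\omega$ has at most $M/2$ distinct values, then at least $M/2$ blocks have no observation in their interior. In the interior of such a block, $\hat F\le(j-1)/M+\kappa/\sqrt N$, whereas $F_\omega$ averages $(j-\frac12)/M$. Thus $\bar y\ge\frac12+\frac1{4M}-\kappa/\sqrt N$, and $\phi_0$ again rejects. This proves (iii). ■

Both orders of magnitude are attained by a list of distributions that does not depend on the test.

**Proposition 9** *There is a universal constant $C$ with the following property. For every $N$ and $\varepsilon\in(0,1)$ there is a set $\mathcal N$ of at most $\exp(C\sqrt N/\varepsilon)$ null distributions, each with at most $C\sqrt N/\varepsilon$ support points, such that every increasing test $\phi$ has size at most $\max_{Q\in\mathcal N}\beta_\phi(Q)+\varepsilon$.*

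The idea is to lower the mean by a change that $N$ observations can hardly detect. The resulting slack pays for rounding the distribution upwards.

**Proof.** Work with $Z=Y-1/2\in[-1/2,1/2]$ and put $\delta=\varepsilon^2/(16N)$. Let $\tau$ range over the numbers $\delta,2\delta,4\delta,\dots$ that do not exceed $\delta^{-1/2}$. Define
$$g(z)=\frac z{\tau+|z|},\qquad \psi(z)=zg(z),\qquad h(z)=\psi(z)+\tau\delta .$$
The function $\psi$ is $1$-Lipschitz and increasing in $|z|$. Let $c\in(0,1/2]$ be a universal constant to be chosen below. Implied constants do not depend on $c$.

*The list.* Define a grid $\mathcal Z_\tau$ by $z_0=-1/2$ and $z_{i+1}=\min\{1/2,z_i+ch(z_i)\}$. On $[z_i,z_{i+1}]$ the ratio $h/h(z_i)$ lies in $[1/2,3/2]$. So the gap containing $z$ has length at most $2ch(z)$, and $|\mathcal Z_\tau|\le2+\frac3{2c}\int1/h$. Moreover,
$$\int_{-1/2}^{1/2}\frac{dz}{h(z)}\le\int_{\mathbb R}\frac{dz}{z^2/(2\tau)+\tau\delta}+\int_{\delta\le|z|\le1/2}\frac{2\,dz}{|z|}=O(\delta^{-1/2}).$$

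Let $n=\lceil1/(c\sqrt\delta)\rceil$. Let $\mathcal U$ consist of the numbers $\frac12(i/n)^4$ and $1-\frac12(i/n)^4$ for $i=0,\dots,n$. With $v=\min\{u,1-u\}$, the gap of $\mathcal U$ containing $u$ has length at most
$$8(2v)^{3/4}/n+8/n^4=O\big(c\sqrt\delta\,v^{3/4}+c\delta\big). \tag{8}$$

Let $\mathcal N$ consist of the null distributions that are supported on some $\mathcal Z_\tau$ and whose distribution functions take values in $\mathcal U$. There are at most $2^{|\mathcal Z_\tau|+|\mathcal U|}$ nondecreasing maps from $\mathcal Z_\tau$ to $\mathcal U$, and $O(\log(1/\delta))$ values of $\tau$. This gives both cardinality bounds.

*Lowering the mean.* Let $P$ be null. Since $\phi$ is increasing, we may move mass upwards and assume $EZ=0$. Choose the smallest $\tau$ with $Eg^2\le\delta$. It exists because $g^2\le1/(4\tau^2)$. Halving $\tau$ at most doubles $|g|$, so either $\tau=\delta$ or $Eg^2>\delta/4$. As $\psi\ge\tau g^2$, the number $B=4E\psi+\delta$ satisfies
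$$\max\{\delta,\tau\delta\}\le B\le3 .$$

Let $P_1$ put weight $\delta$ on the point $-1/2$ and weight $1-\delta$ on the distribution $(1-g)P/(1-Eg)$. Since $|Eg|\le1/4$,
$$E_{P_1}\psi\le B,\qquad E_{P_1}Z=-\frac{(1-\delta)E\psi}{1-Eg}-\frac\delta2\le-\frac B8 .$$
The reweighted distribution has $\chi^2$ divergence at most $2\delta$ from $P$. So the total variation distance between $P^N$ and $P_1^N$ is at most
$$N\delta+\tfrac12\sqrt{e^{2N\delta}-1}\le\varepsilon .$$

*Rounding upwards.* Round the values of the distribution function $F_1$ of $P_1$ down to $\mathcal U$, and call the resulting distribution $P_2$. By Markov's inequality,
$$v(z):=\min\{F_1(z),1-F_1(z)\}\le\min\{1,B\tau/z^2+B/|z|\}.$$
Hence $\int_{-1/2}^{1/2}v^{3/4}=O(\sqrt{B\tau}+B^{3/4})$. By (8), the mean rises by
$$O\big(c\sqrt{B\tau\delta}+c\sqrt\delta B^{3/4}+c\delta\big)=O(cB).$$
Since $P_2$ stochastically dominates $P_1$ and $\psi$ is $1$-Lipschitz, $E_{P_2}\psi=O(B)$.

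Now move each point up to $\mathcal Z_\tau$, and call the result $Q$. The mean rises further by at most $2cE_{P_2}h=O(cB)$. For a small enough universal $c$, the total rise is at most $B/8$, so $Q\in\mathcal N$. As $Q$ stochastically dominates $P_1$,
$$\beta_\phi(P)\le\beta_\phi(P_1)+\varepsilon\le\beta_\phi(Q)+\varepsilon . \qquad\blacksquare$$

**Corollary 2** *Suppose that a non-randomized, symmetric, increasing test has size either at most $0.05$ or at least $0.99$. The worst-case number of evaluations needed to tell which, with success probability at least $2/3$, is $\exp(\Theta(\sqrt N))$. Moreover, $\exp(O(\sqrt N))$ evaluations suffice to estimate the size of any increasing test to any fixed accuracy, with the same success probability.*

**Proof.** For the upper bounds, simulate each distribution of Proposition 9 a large constant times $\sqrt N$ times. Hoeffding's inequality and a union bound control all estimates simultaneously.

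For the lower bound, use Proposition 8 with $\varepsilon=0.01$ and a test $\phi_0$ of level $0.05$. Run a procedure that makes at most $n$ evaluations on $\phi_0$. By (ii), it meets at most $n$ of the sets $\{\phi_j\ne\phi_0\}$. So some such set is met with probability at most $n/J$. Unless this set is met, the procedure gives the same answer on $\phi_j$ as on $\phi_0$. Success probability $2/3$ on both tests therefore requires $n\ge J/3$. ■

## 4 Conclusion

The size of a linear test of a bounded mean is the maximum of a polynomial in one variable. This tractability can be lost through an arbitrarily small continuous modification of the optimal linear test. It can also be lost by rounding a linear test. Over linear tests given by circuits, the factor two is the best guarantee that can be certified in polynomial time, unless P = NP.

These are worst-case statements about classes of tests. They do not prevent a sharp analysis of a particular test, such as the rounded binomial test. We have not tried to make the sample sizes in Section 2 small, and the constants in Section 3.2 are not tuned for applications. Proposition 8 does show that simulations with few support points cannot by themselves establish the level of a test, even one that is symmetric and increasing.

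We have proved undecidability for increasing randomized tests and for non-randomized tests that need not be increasing. We do not know whether level is decidable for tests, given by polynomial inequalities, that are both non-randomized and increasing.
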